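# How Many Uncoded Over-The-Air Averages Can a Friendly Jammer Protect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frey, Bjelaković and Stańczak protect one over-the-air average per block with a jamming signal that the legitimate receiver can remove. We ask how many averages per channel use can be protected at no asymptotic cost in accuracy. We consider uncoded transmission of i.i.d. averages with finite variance over a real Gaussian channel with known gains, and a jammer of unrestricted power. For every distribution of the averages, and every fraction of them that must remain jointly secret, we give a single-letter criterion that is exact apart from its case of equality. For non-lattice distributions and secrecy of the whole block, the limit is the secrecy capacity of the jammer's own link. Lattice distributions gain an arithmetic term. We also determine the threshold for mean square error security under a condition on the characteristic function, and show that the uniform distribution can exceed the resulting formula.

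## I. Introduction

In over-the-air (OTA) computation, transmitters send analog values simultaneously and the channel adds them. An eavesdropper receives the sum as well. The remedy proposed in [1] is a friendly jammer that sends a random code word. The legitimate receiver decodes and subtracts it, while the eavesdropper cannot distinguish it from white noise. No key is shared, and the transmitters remain uncoded.

The scheme of [1] spends $n$ channel uses on a single average. Suppose instead that a block carries $\kappa n$ averages. The data then interfere with the decoding of the jamming signal, and each further average makes that signal harder to remove. We ask for the largest load $\kappa$ at which some jamming strategy hides the averages from the eavesdropper and leaves the receiver's error asymptotically unchanged.

### A. Prior Work

*a) Secure OTA computation:* The main result of [1] bounds the eavesdropper's mean square error (MSE) for one uniformly distributed average. It assumes that the jammer is stronger at the receiver than at the eavesdropper. Later designs [2], [3] use correlated Gaussian noise that cancels at the receiver, which requires randomness shared among the transmitters. We know of no earlier converse for non-Gaussian averages that covers all jamming strategies.

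*b) Helpers in wiretap channels:* Decodable dummy code words appear in [4], [5], and lattice alignment of a helper's signal in [6], [7]. In these works, the transmitter's code is designed together with the jamming. Here, the data dictate the distribution of the transmitted signal.

*c) Estimation of code words:* For Gaussian averages at load $\kappa=1$, MSE security reduces to comparing the estimation error of a random vector at two noise levels. That problem is solved for long blocks in [8], [9]. The reduction does not apply to other distributions.

*d) Secrecy of parts of a message:* Carleial and Hellman [10] observed that the parts of a message can hide one another. We use this idea when only a fraction of the averages must be jointly secret.

*e) Entropy of sums:* Our converse uses the submodularity of the entropy of sums [11], [12], the entropy approach to asymptotic invariance of random walks [11], and the telescoping argument of [13].

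### B. Main Contributions and Outline

All results concern i.i.d. averages, uncoded transmitters, known gains and unrestricted jamming power.

1. We determine the maximum load for every non-constant distribution with finite variance, leaving open only the case of equality in the criterion (Theorem 1).
2. We show that secrecy forces the jammed signal to be asymptotically invariant under a subgroup of $\mathbb R$. This reduces the converse to a problem on a circle or a point.
3. We show that the hypothesis of a stronger jammer in [1] is not sufficient at positive load. If the averages need only be secret one at a time, it is not necessary either (Corollary 1).
4. We find the threshold for MSE security under a Fourier condition. For the uniform distribution, which violates the condition, we obtain only an achievability result (Theorem 2).

Section II states the results. Section III contains the converse, and Section IV constructs the jamming strategies and completes the proofs. Section V lists open questions.

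## II. System Model and Main Result

Logarithms are natural. We write $h$ for differential entropy, $H$ for discrete entropy, and $\operatorname{mmse}(A|B)=\mathbb E(A-\mathbb E[A|B])^2$. The total variation distance is $\|P-Q\|_{\rm TV}=\sup_A|P(A)-Q(A)|$.

### A. Channel Model

As in [1], there are $K$ transmitters with inputs $T_k$ and a jammer with input $X$. The legitimate receiver observes $h_{AB}\sum_kT_k+h_{JB}X$ in Gaussian noise of variance $\sigma_B^2$. The eavesdropper observes $h_{AE}\sum_kT_k+h_{JE}X$ in Gaussian noise of variance $\sigma_E^2$. The gains are real, nonzero and known, and both variances are positive.

Fix a *load* $\kappa\in(0,1]$ and put $d=\lceil\kappa n\rceil$. Each transmitter holds $d$ numbers. It sends them, scaled by a common nonzero constant, in the first $d$ channel uses and is then silent. Spreading them along any $d$ common orthonormal directions is equivalent by a rotation. The repetition scheme of [1] is of this form with $d=1$.

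We assume that the $d$ averages are i.i.d. and non-constant with finite variance. Let $F_1,\dots,F_d$ be their standardized versions, distributed as $F$ with $\mathbb EF=0$ and $\mathbb EF^2=1$. After subtracting known means and dividing by the jammer's gains, the outputs are

$$
Y_i=X_i+a_BF_i+N_{B,i},\qquad Z_i=X_i+a_EF_i+N_{E,i},\qquad i=1,\dots,n, \tag{1}
$$

where $F_i=0$ for $i>d$. Here $a_B,a_E\neq0$, and the noises are white Gaussian with variances $t_B=\sigma_B^2/h_{JB}^2$ and $t_E=\sigma_E^2/h_{JE}^2$. The hypothesis of [1] is $t_B<t_E$.

From now on $X,Y,Z$ denote vectors of length $n$. The unjammed scalar observations are

$$
U_B=a_BF+N_B,\qquad U_E=a_EF+N_E .
$$

### B. Jamming Strategies and Security

A *jamming strategy* is a publicly known distribution of $X$ on $\mathbb R^n$ with finite second moment. The vector $X$ is independent of the data and the noise. For $\alpha\in[0,1]$, put $m=\max(1,\lceil\alpha d\rceil)$. For $S\subseteq\{1,\dots,d\}$, put $F_S=(F_i)_{i\in S}$.

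**Definition 1.** A sequence of jamming strategies, indexed by $n\to\infty$, is

1. *harmless* if $\frac1d\sum_{i\le d}\operatorname{mmse}(F_i|Y)\to\operatorname{mmse}(F|U_B)$;
2. *$\alpha$-secure* if $\max_{|S|=m}\frac1m I(F_S;Z)\to0$;
3. *MSE-secure* if $\frac1d\sum_{i\le d}\operatorname{mmse}(F_i|Z)\to1$.

A strategy is *$\delta$-semantically secure* if the conditional laws of $Z$, given any values of $F_1,\dots,F_d$ in the support of $F$, are all within total variation distance $\delta$ of one probability measure.

Thus $1$-security is weak secrecy of the whole block, and $0$-security hides each average separately. MSE security is the criterion of [1] at its best possible level, the prior variance.

Put $c_i=\mathbb E|\mathbb E[F_i|Z]|$. Since $1-\operatorname{mmse}(F_i|Z)=\mathbb E[F_i\,\mathbb E[F_i|Z]]$, we have for every $A>0$

$$
c_i^2\le 1-\operatorname{mmse}(F_i|Z)\le Ac_i+\|F\mathbf 1_{|F|>A}\|_2 . \tag{2}
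$$

Hence MSE security is equivalent to $\frac1d\sum_ic_i\to0$. By Pinsker's inequality and truncation of $F$, it follows from $0$-security.

We impose no power limit because none of these security goals can be reached under one. If $\mathbb E\|X\|^2\le nP$, linear estimation gives the eavesdropper an average error of at most $1-a_E^2/(a_E^2+t_E+P/\kappa)$.

### C. Main Result

Let

$$
C=\max\Big(0,\ \tfrac12\log\frac{t_E}{t_B}\Big).
$$

This is the secrecy capacity of the jammer's own link in the limit of large power [14].

Let $\Gamma$ be the smallest closed subgroup of $\mathbb R$ such that $a_EF$ lies almost surely in one coset of $\Gamma$. Either $\Gamma=\mathbb R$, and we call $F$ *non-lattice*, or $\Gamma=\Delta\mathbb Z$ for some $\Delta>0$.

For any $\Delta>0$, let $D_\Delta(W)$ be the Kullback–Leibler divergence of $W\bmod\Delta$ from the uniform law on $[0,\Delta)$. Define

$$
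\Theta=\begin{cases}0,&\Gamma=\mathbb R,\\[2pt] \sup_V\big[D_\Delta(V+N_E)-D_\Delta(V+U_B)\big],&\Gamma=\Delta\mathbb Z,\end{cases} \tag{3}
$$

where $V$ ranges over random variables on $[0,\Delta)$ independent of $N_E$ and $U_B$. In the lattice case, $0\le\Theta\le D_\Delta(N_E)<\infty$. Finally, put

$$
\rho_\alpha=h(U_B)-\alpha h(N_E)-(1-\alpha)h(U_E)-\Theta. \tag{4}
$$

**Theorem 1.** *Consider the channel (1) with unrestricted jamming power, and let $\kappa\in(0,1]$ and $\alpha\in[0,1]$.*

1. *If $\kappa\rho_\alpha<(1-\kappa)C$, there is a harmless, $\alpha$-secure sequence of jamming strategies. If $\alpha=1$ and $F$ is bounded, it can also be chosen $\delta_n$-semantically secure with $\delta_n\to0$.*
2. *If $\kappa\rho_\alpha>(1-\kappa)C$, there is no harmless, $\alpha$-secure sequence. This remains true if the maximum over $S$ in Definition 1 is replaced by the average.*

One may read $\rho_\alpha$ as the price of protecting one average, and $C$ as the budget supplied by one idle channel use. When $\rho_\alpha>0$, the threshold load is $C/(C+\rho_\alpha)$.

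MSE security asks only that the conditional mean be uninformative. Whether this is cheaper than $0$-security depends on the distribution. For $c\in[0,1]$, let

$$
\chi(c)=\frac1{2\pi}\int_0^{2\pi}(1+c\cos x)\log(1+c\cos x)\,dx .
$$

The integral is even and strictly convex in $c$, so $\chi$ is strictly increasing.

**Theorem 2.** *Consider the channel (1) with unrestricted jamming power.*

1. *Suppose that for real $\omega$,*
$$
\mathbb E[Fe^{\mathrm i\omega F}]=0\quad\text{only if}\quad|\mathbb Ee^{\mathrm i\omega F}|=1. \tag{5}
$$
*Then a harmless, MSE-secure sequence exists if $\kappa\rho_0<(1-\kappa)C$, and does not exist if $\kappa\rho_0>(1-\kappa)C$.*
2. *For any $F$, suppose that $\omega>0$ satisfies $\mathbb E[Fe^{\mathrm i\omega a_EF}]=0$. Put $\theta=\chi(|\mathbb Ee^{\mathrm i\omega U_E}|)-\chi(|\mathbb Ee^{\mathrm i\omega U_B}|)$. Then a harmless, MSE-secure sequence exists if*
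$$
\kappa\big(h(U_B)-h(U_E)-\theta\big)<(1-\kappa)C .
$$
3. *Let $F$ be uniform, and fix $a_E$ and $t_B<t_E$. For all sufficiently large $|a_B|$, a harmless, MSE-secure sequence exists at some loads with $\kappa\rho_0>(1-\kappa)C$.*

Condition (5) holds for the Gaussian, Laplace and centered exponential distributions, and for all two-point distributions. Part 3 shows that it cannot be omitted.

### D. Special Cases

Let $I_B=I(F;U_B)$ and $I_E=I(F;U_E)$ be the information that the two receivers obtain about one average without jamming.

**Corollary 1.** *Let $F$ be non-lattice. Then the condition $\kappa\rho_\alpha<(1-\kappa)C$ of Theorem 1 reads*

$$
\kappa\big(I_B-(1-\alpha)I_E\big)<C\qquad\text{if }t_B<t_E, \tag{6}
$$

$$
I_B+\tfrac12\log\frac{t_B}{t_E}<(1-\alpha)I_E\qquad\text{if }t_B\ge t_E. \tag{7}
$$

*Moreover, every $1$-secure sequence, harmless or not, satisfies $I(F_1,\dots,F_d;Y)\le nC+o(n)$.*

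For $\alpha=1$, the threshold load is therefore $\min(1,C/I_B)$. It does not depend on $a_E$: an eavesdropper who barely hears the transmitters costs as much load as one who hears them well.

For $\alpha<1$, a larger $I_E$ helps the legitimate parties, because the data obstruct the eavesdropper's decoding of the jamming signal. By (7), full load can be possible even when she has the better link from both the jammer and the transmitters.

Quantized data behave differently.

**Corollary 2.** *Let $F$ take finitely many values in an arithmetic progression, and let $a_B/a_E$ be irrational. Fix $\kappa<1$ and the ratio $t_E/t_B>1$. Then a harmless, $1$-secure sequence exists for all sufficiently small $t_B$.*

If $F$ has at least three values, an arbitrarily small displacement of one of them makes it non-lattice. By Corollary 1, the limiting threshold as $t_B\to0$ then changes from $1$ to $\min(1,C/H(F))$.

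## III. Entropy Increments and the Converse

### A. Preliminary Definitions

All random vectors in this section have finite second moments. Let $W$ contain an independent nondegenerate Gaussian summand. For $G$ independent of $W$, define

$$
\Lambda_W(G)=h(W+G)-h(W)=I(G;W+G).
$$

For independent $W,G,G'$, data processing gives

$$
\Lambda_{W+G'}(G)\le\Lambda_W(G). \tag{8}
$$

Since adding an independent summand does not decrease entropy, we also have

$$
\Lambda_W(G)\le\Lambda_W(G+G')=\Lambda_W(G')+\Lambda_{W+G'}(G)\le\Lambda_W(G')+\Lambda_W(G). \tag{9}
$$

We call $W$ *noisy* if it contains an independent white Gaussian summand of variance $t_E$ per coordinate. For a scalar $G$, we write $[G]$ for a vector in $\mathbb R^n$ whose first $d$ coordinates are fresh independent copies of $G$ and whose other coordinates are zero.

With $e_i$ the $i$-th unit vector, put

$$
Z^S=Z-a_E\sum_{i\in S}F_ie_i .
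$$

This vector is noisy and independent of $F_S$, so $I(F_S;Z)=h(Z)-h(Z^S)$.

For a scalar $W$ and $\Delta>0$, we use the decomposition

$$
h(W)=\log\Delta-D_\Delta(W)+H\big(\lfloor W/\Delta\rfloor\,\big|\,W\bmod\Delta\big). \tag{10}
$$

We also use the fact that integer random variables $R$ with $\mathbb E|R|\to0$ satisfy $H(R)\to0$. The following two elementary lemmas are proved in the appendix.

**Lemma 1.** *Every harmless sequence satisfies $\frac1d\sum_{i\le d}\operatorname{mmse}(X_i|Y)\to0$.*

**Lemma 2.** *For every scalar $G$ there is a bounded function $\psi$, with $\psi(\delta)\to0$ as $\delta\to0$, that has the following property. Let $W'$ be obtained from a noisy vector by adding independent copies $G^m=(G_1,\dots,G_m)$ of $G$ to $m$ distinct coordinates. If $\|P_{G^m,W'}-P_{G^m}\times Q\|_{\rm TV}\le\delta$ for some probability measure $Q$, then $I(G^m;W')\le m\psi(\delta)$.*

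### B. Invariance under $\Gamma$

We first show that a signal which hides the data also hides every other i.i.d. perturbation with values in $\Gamma$.

**Lemma 3.** *Let $W_n\in\mathbb R^n$ be noisy vectors with $\Lambda_{W_n}([a_EF])=o(d)$. Then $\Lambda_{W_n}([G])=o(d)$ for every fixed $\Gamma$-valued $G$.*

*Proof.* Let $\Sigma_k$ be a sum of $k$ independent copies of $a_EF$. By (8) and (9),

$$
\Lambda_{W_n}([G])\le\Lambda_{W_n}([\Sigma_k])+\Lambda_{W_n+[\Sigma_k]}([G])\le k\Lambda_{W_n}([a_EF])+d\,\Lambda_{N_E+\Sigma_k}(G).
$$

It therefore suffices to show that $\Lambda_{N_E+\Sigma_k}(G)\to0$ as $k\to\infty$.

The numbers $\Lambda_{N_E+\Sigma_k}(a_EF)$, $k\ge0$, are nonincreasing by (8). The first $k$ of them sum to

$$
h(N_E+\Sigma_k)-h(N_E)\le\tfrac12\log(1+ka_E^2/t_E),
$$

so they tend to zero.

Let $\tau_k(x)$ be the total variation distance between the laws of $N_E+\Sigma_k$ and $N_E+\Sigma_k+x$. It is nonincreasing in $k$. In $x$, it is even, subadditive and at most $|x|/\sqrt{2\pi t_E}$. Hence $\Gamma_0=\{x:\tau_k(x)\to0\}$ is a closed subgroup of $\mathbb R$.

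If $F'$ is an independent copy of $F$, the triangle inequality and Pinsker's inequality give

$$
\mathbb E\,\tau_k\big(a_E(F-F')\big)\le\sqrt{2\Lambda_{N_E+\Sigma_k}(a_EF)}\to0 .
$$

Thus $a_E(F-F')\in\Gamma_0$ almost surely, which implies $\Gamma\subseteq\Gamma_0$. By dominated convergence, $\mathbb E\tau_k(G)\to0$. Lemma 2, with $m=1$ and $Q$ the law of $N_E+\Sigma_k$, completes the proof. ∎

Next, we choose a perturbation that makes the eavesdropper's output at least as random as the receiver's, up to $\Theta$.

**Lemma 4.** *For every $\eta>0$ there is a $\Gamma$-valued $G$ with finite variance such that, for every real $V$ with finite variance,*

$$
h(V+U_B)-h(V+G+N_E)\le\Theta+\eta. \tag{11}
$$

*All summands are independent.*

*Proof.* If $\Gamma=\mathbb R$, take $G$ distributed as $U_B$.

Otherwise, let $L,L'$ be independent and uniform on $\{0,\dots,\ell-1\}$, and take $G=\Delta(L-L')$. Put

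$$
\bar V=V\bmod\Delta,\qquad J=V-\bar V-\Delta L',\qquad O=J\bmod\ell\Delta .
$$

Here $O$ is independent of $V$. It is the offset of a random grid with cells of length $\ell\Delta$, and $J$ is the left end of the cell containing $V$. The two variables in (11) are

$$
W_B=J+\bar V+\Delta L'+U_B,\qquad W_E=J+\bar V+\Delta L+N_E .
$$

Let $R_B=\lfloor(W_B-J)/(\ell\Delta)\rfloor$ and $R_E=\lfloor(W_E-J)/(\ell\Delta)\rfloor$. For each integer $q$, we have $\mathbb E|\lfloor(L+q)/\ell\rfloor|=|q|/\ell$. Therefore

$$
\mathbb E|R_B|\le\frac{1+\mathbb E|U_B|/\Delta}{\ell},\qquad \mathbb E|R_E|\le\frac{1+\mathbb E|N_E|/\Delta}{\ell}.
$$

We can thus fix $\ell$, independently of $V$, such that $H(R_B)+H(R_E)\le\eta$.

Write $D_\Delta(\cdot|J)$ for the divergence of the conditional law, averaged over $J$. Since $O$ is independent of $W_B$, and $H(\lfloor(W_B-J)/\Delta\rfloor)\le\log\ell+H(R_B)$, equation (10) gives

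$$
\begin{aligned}
h(W_B)&\le H(J|O)+h(W_B|J)\\
&\le H(J|O)+\log(\ell\Delta)-D_\Delta(\bar V+U_B|J)+H(R_B).
\end{aligned}
$$

On the other side, $J$ is a function of $(W_E,O,R_E)$, and $L$ is independent of $(J,\bar V,N_E)$. Hence

$$
\begin{aligned}
h(W_E)\ge h(W_E|O)&=H(J|O)+h(W_E|J)-H(J|W_E,O)\\
&\ge H(J|O)+\log(\ell\Delta)-D_\Delta(\bar V+N_E|J)-H(R_E).
\end{aligned}
$$

The entropy $H(J|O)$ is finite because $J$ has finite variance. Subtract the two bounds and apply (3) to each conditional law of $\bar V$ given $J$. ∎

### C. Converse Result

*Proof of Theorem 1, part 2.* Consider a harmless sequence for which the average $\lambda_n$ of $I(F_S;Z)/m$ over all $|S|=m$ tends to zero. Fix $\eta>0$ and take $G$ from Lemma 4.

*Step 1: Secrecy gives invariance.* For $i\notin S$, put

$$
j(i,S)=h(Z^S)-h(Z^{S\cup\{i\}})=\Lambda_{Z^{S\cup\{i\}}}(a_EFe_i).
$$

By (8), this is nondecreasing in $S$. Its average $j_k$ over $|S|=k$ and $i\notin S$ is therefore nondecreasing in $k$. By telescoping, $\sum_{k<m}j_k=m\lambda_n$.

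Choose $\epsilon_n\in(0,1)$ with $\epsilon_n\to0$ and $\lambda_n/\epsilon_n\to0$, and let $k=\lfloor(1-\epsilon_n)m\rfloor$. Then $j_k\le\lambda_n/\epsilon_n$ and $k/d\to\alpha$.

The increment $\Lambda_{Z^S}(a_EFe_i)$ equals $j(i,S\setminus\{i\})$ if $i\in S$. By (8), it is at most $j(i,S)$ if $i\notin S$. Its average over $i\le d$ and $|S|=k$ is thus at most $j_k$. By (9), some set $S$ of size $k$ satisfies

$$
\Lambda_{Z^S}([a_EF])\le d\,j_k=o(d).
$$

Fix such a set for each $n$. Lemma 3 gives $\Lambda_{Z^S}([G])=o(d)$.

*Step 2: The idle channel uses.* Write $X=(X',X'')$ and $Y=(Y',Y'')$, splitting after coordinate $d$. Let $\tilde U_1,\dots,\tilde U_d$ be fresh independent variables, distributed as $N_E$ for $i\in S$ and as $U_E$ otherwise. Put

$$
W=(X'+\tilde U,\ Y'').
$$

In distribution, $W$ differs from $Z^S$ only in the noise level of the last $n-d$ coordinates.

If $t_B\ge t_E$, then (8) gives $\Lambda_W([G])\le\Lambda_{Z^S}([G])$. If $t_B<t_E$, then $Z^S$ is distributed as $W+N'$, where $N'$ is white Gaussian of variance $t_E-t_B$ on those coordinates. In that case (8) gives $\Lambda_W(N')\le(n-d)C$, and we apply (9) with $G'=N'$. In both cases,

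$$
h(W+[G])-h(W)\le(n-d)C+o(d). \tag{12}
$$

*Step 3: Harmlessness.* By data processing, the Gaussian entropy bound and Lemma 1,

$$
I(X';X'+\tilde U|Y)\le\frac d2\log\Big(1+\frac{1}{d\,t_E}\sum_{i\le d}\operatorname{mmse}(X_i|Y)\Big)=o(d).
$$

The chain rule then gives $I(X';X'+\tilde U|Y'')\le I(X';Y'|Y'')+o(d)$. Written in entropies, this is

$$
d\,h(U_B)-k\,h(N_E)-(d-k)h(U_E)\le h(Y)-h(W)+o(d). \tag{13}
$$

*Step 4: Reduction to one letter.* Put $\hat W=W+[G]$ and

$$
A_i=(Y_1,\dots,Y_{i-1},\hat W_{i+1},\dots,\hat W_d,Y'').
$$

Exchanging one coordinate at a time yields

$$
h(Y)-h(\hat W)=\sum_{i\le d}\big[h(Y_i|A_i)-h(\hat W_i|A_i)\big].
$$

The variables added to $X_i$ in coordinate $i$ are independent of $(X_i,A_i)$. Replacing $\tilde U_i$ by $N_E$ cannot increase $h(\hat W_i|A_i)$. Applying Lemma 4 to the conditional law of $X_i$ given $A_i$, we obtain

$$
h(Y)-h(W+[G])\le d(\Theta+\eta). \tag{14}
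$$

Combine (12)–(14), divide by $n$, and let $n\to\infty$ and then $\eta\to0$. The result is $\kappa\rho_\alpha\le(1-\kappa)C$. ∎

## IV. Jamming with Random Code Books of Periodic Shape

As in [1], the jammer sends a uniformly chosen word from a random code book, at a rate between a resolvability bound and a decoding bound. We change the input distribution, and we require resolvability for all sets $S$ of size $m$ simultaneously.

Fix $\Delta>0$ and a random variable $V$ on $[0,\Delta)$. Let $L$ be independent of $V$ and uniform on $\{0,\dots,\ell-1\}$. Define a product measure $P_\ell$ on $\mathbb R^n$ whose first $d$ coordinates are distributed as $V+\Delta L$. Its other coordinates are uniform on $[0,\ell\Delta)$ if $C>0$, and zero if $C=0$. For an independent noise variable $U$, put

$$
\Phi(U)=h(U)+D_\Delta(V+U).
$$

**Theorem 3.** *Suppose that*

$$
\kappa\big[\Phi(U_B)-\alpha\Phi(N_E)-(1-\alpha)\Phi(U_E)\big]<(1-\kappa)C. \tag{15}
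$$

*Then there are integers $\ell_n\ge n^2$ and a harmless sequence of jamming strategies such that*

$$
\max_{|S|=m}\|P_{Z^S}-Q_S\|_{\rm TV}\to0, \tag{16}
$$

*where $Q_S$ is the law of $Z^S$ when $X\sim P_{\ell_n}$.*

We use two known bounds. Draw $M$ code words independently from an input law, and let $\imath$ be the information density of a channel under that law. For every $s>0$, there is a decoder whose expected average error probability is at most

$$
\mathbb P(\imath\le\log M+s)+e^{-s} \tag{17}
$$

by [15]. The expected total variation distance between the output laws induced by the code book and by the input law is at most

$$
\mathbb P(\imath>\log M-s)+e^{-s/2} \tag{18}
$$

by [16], [17].

*Proof of Theorem 3.* Consider one coordinate with input $V+\Delta L$ and additive noise $U\in\{U_B,U_E,N_B,N_E\}$. Let $p_U$ and $p_{V+U}$ denote densities, and put

$$
\pi_U(y)=\Delta\sum_{j\in\mathbb Z}p_{V+U}(y-j\Delta).
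$$

The output density, evaluated at the output and multiplied by $\ell\Delta$, equals

$$
\Delta\sum_{j=-L}^{\ell-1-L}p_{V+U}(V+U-j\Delta).
$$

As $\ell\to\infty$, this converges in probability to $\pi_U(V+U)$. Hence the information density minus $\log(\ell\Delta)$ converges in probability to

$$
\xi_U=\log p_U(U)-\log\pi_U(V+U).
$$

This variable is integrable, since both densities are bounded and $h(U)$ is finite. Its mean is $-\Phi(U)$. The same calculation applies to the idle coordinates when $C>0$. There $V$ is uniform, so the mean is $-h(U)$.

Let $n'=n$ if $C>0$ and $n'=d$ otherwise. Fix $n$ and let $\ell\to\infty$. After subtraction of $n'\log(\ell\Delta)$, the information densities of the channels $X\mapsto Y$ and $X\mapsto Z^S$ converge in probability to sums $\Xi_{B,n}$ and $\Xi_{E,n}$ of independent variables of the form $\xi_U$. The distributions involved depend on $S$ only through $|S|=m$.

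By the law of large numbers, $\Xi_{B,n}/n\to r_B$ and $\Xi_{E,n}/n\to r_E$ in probability. The difference $r_B-r_E$ is the right side of (15) minus its left side. Choose $r\in(r_E,r_B)$ and set

$$
M=\big\lceil(\ell_n\Delta)^{n'}e^{nr}\big\rceil .
$$

Take $\ell_n\ge n^2$ so large that $M\ge n^4$, and that each shifted information density is within $1$ of its limit with probability at least $1-1/n$. With $s=\sqrt n$, the bound (17) for $X\mapsto Y$ and the bound (18) for $X\mapsto Z^S$ both tend to zero.

To treat all sets $S$ at once, we use concentration as in [18]. Changing one code word changes $\|P_{Z^S}-Q_S\|_{\rm TV}$ by at most $1/M$. By McDiarmid's inequality [19], this distance exceeds its mean by more than $1/n$ with probability at most $e^{-2M/n^2}\le e^{-2n^2}$. There are at most $2^n$ sets. Together with Markov's inequality for the decoding error, this yields code books that satisfy (16) and admit a decoder $\hat X$ with $\mathbb P(\hat X\ne X)\to0$.

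It remains to check harmlessness. Given $\eta>0$, choose a bounded function $g$ with $\mathbb E(F-g(U_B))^2\le\operatorname{mmse}(F|U_B)+\eta$. The estimator $g(Y_i-\hat X_i)$ has error at most

$$
\operatorname{mmse}(F|U_B)+\eta+\mathbb E\big[(|F_i|+\|g\|_\infty)^2\mathbf 1_{\hat X\ne X}\big].
$$

The last term tends to zero uniformly in $i$. Conversely, $\operatorname{mmse}(F_i|Y)\ge\operatorname{mmse}(F_i|Y,X)=\operatorname{mmse}(F|U_B)$. ∎

We now prove the remaining results of Section II.

*Proof of Theorem 1, part 1.* If $\Gamma=\mathbb R$, take $\Delta=1$ and $V$ uniform, so that all divergences in (15) vanish. If $\Gamma=\Delta\mathbb Z$, then $D_\Delta(V+U_E)=D_\Delta(V+N_E)$, and we choose $V$ close enough to optimal in (3). In either case (15) holds, and Theorem 3 gives a harmless sequence.

Choose $b$ with $a_EF\in b+\Gamma$ almost surely. A shift by $x\in\Gamma$ changes the law of $V+\Delta L$ by at most $|x|/(\ell_n\Delta)$ in total variation. Let $Q'_S$ be $Q_S$ shifted by $b$ in the coordinates of $S$. For values $x_i$ in the support of $F$,

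$$
\|P_{Z|F_S=x_S}-Q'_S\|_{\rm TV}\le\|P_{Z^S}-Q_S\|_{\rm TV}+\sum_{i\in S}\frac{|a_Ex_i-b|}{\ell_n\Delta}.
$$

Since $\ell_n\ge n^2$, the expectation of the right side tends to zero uniformly in $S$. Lemma 2 gives $\alpha$-security. If $F$ is bounded, the convergence is also uniform in $x_S$. For $\alpha=1$, this is semantic security. ∎

*Proof of Corollary 1.* With $\Theta=0$, we have $\rho_\alpha=I_B-(1-\alpha)I_E-\frac12\log(t_E/t_B)$. This gives (6) and (7).

For the last claim, let $W=Z^{\{1,\dots,d\}}$. Then $1$-security says that $\Lambda_W([a_EF])=o(d)$. Since $\Gamma=\mathbb R$, Lemma 3 gives $\Lambda_W([a_BF])=o(d)$. Now change the noise variance in $W$ from $t_E$ to $t_B$ on all $n$ coordinates. As in Step 2 of the converse, this raises the increment by at most $nC$. The resulting increment is $I(F_1,\dots,F_d;Y)$. ∎

*Proof of Corollary 2.* Taking $V=0$ in (3) and using (10), we get

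$$
\rho_1\le H\big(\lfloor U_B/\Delta\rfloor\,\big|\,U_B\bmod\Delta\big).
$$

Because $a_B/a_E$ is irrational, the finitely many values of $a_BF$ are distinct modulo $\Delta$. Given $U_B\bmod\Delta$, guess the point of $U_B+\Delta\mathbb Z$ nearest to this set of values. The guess is correct whenever $|N_B|$ is below a fixed positive number, and its error is always at most a constant plus $|N_B|$. Writing the error as $\Delta R$, we have $\mathbb E|R|\to0$ as $t_B\to0$. Hence $\rho_1\le H(R)\to0$ while $C>0$ stays fixed, and Theorem 1 applies. ∎

*Proof of Theorem 2.* Let $\varphi$ be the density of $N_E$, and put $q(z)=\mathbb E[F\varphi(z-a_EF)]$. Its Fourier transform is

$$
\hat q(\omega)=\mathbb E[Fe^{\mathrm i\omega a_EF}]\,e^{-t_E\omega^2/2}.
$$

Let $\mu_i$ be the conditional law of $X_i$ given $(Z_j)_{j\ne i}$. Since $(F_i,N_{E,i})$ is independent of $X_i$ and these outputs, Bayes' rule gives

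$$
c_i=\mathbb E\|\mu_i*q\|_1. \tag{19}
$$

*Part 1.* Existence follows from Theorem 1, because $0$-security implies MSE security.

For the converse, we use the Wiener–Ditkin theorem in the following form [20, Sec. 7.2]. If $q\in L^1(\mathbb R)$ and the zero set of $\hat q$ is countable, then every integrable function whose Fourier transform vanishes on that set is an $L^1$ limit of functions $g*q$ with $g\in L^1(\mathbb R)$.

By (5), every zero $\omega$ of $\hat q$ satisfies $\omega\Gamma\subseteq2\pi\mathbb Z$. The zero set is therefore countable. For $x\in\Gamma$, the transform of $\varphi_x=\varphi(\cdot-x)-\varphi$ vanishes on it. Given $\eta>0$, choose $g$ with $\|\varphi_x-g*q\|_1\le\eta$. By (19),

$$
\frac1d\sum_{i\le d}\mathbb E\|\mu_i*\varphi_x\|_1\le\eta+\|g\|_1\,\frac1d\sum_{i\le d}c_i .
$$

For an MSE-secure sequence, (2) shows that the left side tends to zero for each $x\in\Gamma$. It is also bounded by $2$. Integrating $x$ against the law of $a_E(F-F')$ and using convexity of the norm, we obtain

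$$
\frac1d\sum_{i\le d}\|P_{F_i,Z}-P_{F_i}\times P_Z\|_{\rm TV}\to0 .
$$

By Lemma 2, $\frac1d\sum_iI(F_i;Z)\to0$. The averaged form of Theorem 1, part 2, now applies with $\alpha=0$.

*Part 2.* Take $\Delta=2\pi/\omega$, and let $V$ have density $(1+\cos\omega x)/\Delta$ on $[0,\Delta)$. Then $D_\Delta(V+U)=\chi(|\mathbb Ee^{\mathrm i\omega U}|)$, so (15) holds with $\alpha=0$. Consider the harmless sequence of Theorem 3.

We have $c_i=\sup_{|g|\le1}\mathbb E[F_ig(Z)]$, and $Z^{\{i\}}$ is independent of $F_i$. By (16), $c_i$ therefore differs by $o(1)$, uniformly in $i$, from its value under $X\sim P_{\ell_n}$. By (19), that value is

$$
\Big\|\frac1{\ell_n}\sum_{j=0}^{\ell_n-1}q_1(\cdot-j\Delta)\Big\|_1,\qquad q_1=P_V*q .
$$

This converges to $\int_0^\Delta|\sum_{j\in\mathbb Z}q_1(x-j\Delta)|\,dx$. Indeed, the convergence is immediate for compactly supported functions, and both expressions are $1$-Lipschitz in $q_1\in L^1$.

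The Fourier coefficients of the periodic sum are proportional to $\mathbb E[e^{\mathrm ij\omega V}]\,\hat q(j\omega)$. The first factor vanishes for $|j|\ge2$ and the second for $|j|\le1$. Hence the limit is zero, and (2) gives MSE security.

*Part 3.* The characteristic function of $F$ is $\sin(\sqrt3\,\omega)/(\sqrt3\,\omega)$. Let $u>0$ solve $\tan u=u$, and put $\omega=u/(\sqrt3|a_E|)$. Then part 2 applies, and

$$
|\mathbb Ee^{\mathrm i\omega U_E}|=|\cos u|\,e^{-t_E\omega^2/2}>0 .
$$

As $|a_B|\to\infty$, we have $\mathbb Ee^{\mathrm i\omega U_B}\to0$ and $h(U_B)\to\infty$. So for large $|a_B|$, both $\theta$ and $\rho_0=h(U_B)-h(U_E)$ are positive. Since $C>0$, all loads slightly above $C/(C+\rho_0)$ satisfy the condition of part 2. ∎

## V. Conclusion

For uncoded i.i.d. averages, known gains and unrestricted jamming power, we have determined how many averages per channel use a harmless jammer can keep secret, apart from the case of equality in the criterion. The answer depends on the entropies of the unjammed observations and on the subgroup generated by the differences of the data values at the eavesdropper. The following questions remain open:

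- What is the exact threshold for MSE security when (5) fails, in particular for uniform averages?
- What is the least leakage for general distributions at finite jamming power?
- What happens at equality in Theorem 1? When $C=\rho_\alpha=0$, this case includes every load.

## Appendix

*Proof of Lemma 1.* Let $u_i=Y_i-X_i$ and $\gamma(u)=\mathbb E[F|U_B=u]$. Since $\mathbb E[F_i|X,Y]=\gamma(u_i)$, orthogonality gives

$$
\operatorname{mmse}(F_i|Y)=\operatorname{mmse}(F|U_B)+\operatorname{mmse}(\gamma(u_i)|Y).
$$

For a harmless sequence, the average of the last term tends to zero.

We have $\gamma'(u)=(a_B/t_B)\operatorname{Var}(F|U_B=u)\ne0$, so $U_B$ is a measurable function of $\gamma(U_B)$. Lipschitz functions are dense in $L^2$ of any probability measure on $\mathbb R$. For each $\eta>0$, there is thus a function $g$, with some Lipschitz constant $A$, such that $\mathbb E(U_B-g(\gamma(U_B)))^2\le\eta$. Estimating $u_i$ by $g(\mathbb E[\gamma(u_i)|Y])$ gives

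$$
\operatorname{mmse}(X_i|Y)=\operatorname{mmse}(u_i|Y)\le2\eta+2A^2\operatorname{mmse}(\gamma(u_i)|Y).
$$

Average over $i$, and let $n\to\infty$ and then $\eta\to0$. ∎

*Proof of Lemma 2.* The ratio $I(G^m;W')/m$ never exceeds $\frac12\log(1+\operatorname{Var}G/t_E)$, so $\psi$ can be taken bounded.

Given $\eta>0$, let $\hat G$ be a quantization of $G$ with $J<\infty$ values and $\mathbb E(G-\hat G)^2\le\eta$. Data processing and the Gaussian entropy bound give

$$
I(G^m;W'|\hat G^m)\le\frac m2\log(1+\eta/t_E).
$$

The law of $(\hat G^m,W')$ is within $2\delta$ of the product of its marginals. Maximal coupling, conditionally on $W'$, yields a copy $\tilde G^m$ of $\hat G^m$ that is independent of $W'$ and differs from $\hat G^m$ with probability at most $2\delta$. For $\delta\le1/4$, Fano's inequality gives

$$
I(\hat G^m;W')=H(\tilde G^m|W')-H(\hat G^m|W')\le H(\tilde G^m|\hat G^m)\le2\delta m\log J+h_2(2\delta),
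$$

where $h_2$ is the binary entropy function. Add the two bounds and divide by $m$. The result tends to zero, uniformly in $m$, as $\delta\to0$ and then $\eta\to0$. ∎
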